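\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\inte}{\mathrm{int}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}{Assumption}
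\newtheorem{pb}[thm]{Problem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Exactly Learning Worst-Case Regions of Attraction\\ from Fixed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finitely many samples of a vector field and a bound on its Lipschitz constant can be turned, by second order cone programming, into a proof that some states are attracted to a target set. The known criteria of this kind are only sufficient. This work gives one that is necessary and sufficient for the dataset at hand. For polytopic constraint and target sets, a compact set is driven into the interior of the target by every consistent vector field if and only if it is certified by a finite binary tree of case distinctions, with a piecewise affine Lyapunov function for each possible case. No new measurement is taken. For fixed dimension, time horizon and bounds on the field, an explicit tree of depth $O(1/\epsilon)$ certifies any state that reaches the target with margin $\epsilon$. For the Euclidean norm and in every dimension $d\geq2$, this is optimal in the worst case: $2^{\Omega(1/\epsilon)}$ Lyapunov functions can be necessary, whatever their form. In the same setting, with targets that are unions of boxes, the exact problem is coNP-hard, even if the Lipschitz bound may be off by a small power of the number of samples.
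\end{abstract}

\begin{center}
\small\textbf{Keywords}

\smallskip
Region of attraction, Data-driven verification, Lipschitz uncertainty, Conic optimization, Complexity.
\end{center}

\tableofcontents

\section{Introduction}

The region of attraction (RoA) of an equilibrium tells from which states a system recovers without violating its constraints. When no model is available, it has to be inferred from measurements, and a guarantee must then hold for every model that explains them. Tacchi, Lian and Jones~\cite{TLJ} showed how to obtain such a guarantee from $n$ samples of the vector field, a Lipschitz bound $M$, and a set $\bfA$ already known to be attracted. Their main result~\cite[Theorem~8]{TLJ} says that any strictly feasible point of a second order cone program (SOCP) is a piecewise affine (PWA) Lyapunov function (LF), whose sublevel sets inside the constraint set are attracted to $\bfA$, hence to the equilibrium.

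When this program is infeasible, the user does not know whether the data or the criterion are to blame. The converse in~\cite[Appendix~B]{TLJ} needs additional samples, which a fixed dataset does not provide. The natural benchmark is the set $\bfR^\star$ of states that \emph{every} consistent vector field drives into the interior of $\bfA$ within the constraints. This paper characterizes $\bfR^\star$ by conic certificates and determines how many LFs this takes. For polytopic constraint and target sets, the contributions are the following.
\begin{itemize}
\item We extend~\cite[Theorem~8]{TLJ} to a necessary and sufficient condition for a compact set to lie in $\bfR^\star$ (Theorem~\ref{thm:exact}). It holds in every dimension and every $q$-norm, with the same data and the same bound $M$. The certificate is a binary tree, and the original criterion is the case of depth zero. Kernel (Hilbert) bounds, which~\cite{TLJ} had to leave out, are covered when the feature map is Lipschitz.
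\item We give an explicit algorithm with a convergence rate (Theorem~\ref{thm:rate}). For fixed dimension, horizon and bounds on the field, trees of depth $O(1/\epsilon)$ certify all states that reach $\bfA$ with margin $\epsilon$. This takes $2^{O(1/\epsilon)}$ LFs. The power of $1/\epsilon$ does not depend on the dimension $d$, whereas covering a ball of Lipschitz functions at accuracy $\epsilon$ takes $2^{\Theta(\epsilon^{-d})}$ models.
\item We prove a matching worst-case lower bound, for the Euclidean norm and every $d\geq2$ (Theorem~\ref{thm:lower}). It applies to LFs of any form. In particular, no criterion based on a single LF is exact.
\item In the same setting, with $\bfA$ a union of boxes, we prove that membership in $\bfR^\star$ is coNP-hard, even up to a factor $n^c$ on $M$ for some $c>0$ (Theorem~\ref{thm:hard}). Exact certificates of polynomial size therefore do not exist unless $\mathrm{NP}=\mathrm{coNP}$.
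\end{itemize}

\subsection*{Previous Work}

The closest works are~\cite{TLJ} and its continuations by Khattabi, Tacchi-B\'enard, Olaru and Gulan. In~\cite{KTOseq}, several PWA functions are patched over nested regions while the data are refined. In~\cite{KTGO}, componentwise Lipschitz bounds lead to a linear program (LP). In~\cite{KTOsos}, a sum-of-squares hierarchy approximates best-case and worst-case finite-time RoAs. These works, like the reachability method of~\cite{Djeumou}, replace the unknown equation by a differential inclusion. Asking instead for conditions that are equivalent to a property of all consistent models is the point of view of data informativity~\cite{vW}.

Several of our tools are borrowed. Partitioning an uncertainty set and using one LF per part is the method of~\cite{Moor,Topcu} for finitely many uncertain parameters. Finite families of sampled models give probabilistic reachability guarantees in~\cite{Prajapat}. Our uncertainty set is infinite dimensional, and the issue is to partition it economically. We do so along trajectories, with the one-bit-per-step coding of Lipschitz functions of Kolmogorov and Tikhomirov~\cite{KT}. The discounted inequality $\dot V\leq\lambda V$ is a known reach-avoid condition, see~\cite[Proposition~4]{Xue} and the references there. Smoothing a Lipschitz LF and interpolating it on a fine triangulation are standard steps of converse theorems~\cite{CLS,BGH}.

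Lower bounds on the complexity of LFs are known for switched linear systems~\cite{AJ}. Hardness results are known for given polynomial fields in growing dimension~\cite{AMT} and for given piecewise affine maps in the plane~\cite{BBGP}. In our instances the dimension is fixed and there is a single initial state, so that the difficulty comes from what the data leave undetermined.

Section~\ref{sect:setup} defines $\bfR^\star$. Section~\ref{sect:cuts} introduces LFs that are valid under hypotheses on the field, and Section~\ref{sect:exact} assembles them into an exact criterion. The algorithm is in Section~\ref{sect:algo} and the lower bounds are in Section~\ref{sect:lower}. The longer proofs are in the appendices.

\vspace{1em}

\noindent\textbf{Notation:} $\|\cdot\|$ is the $q$-norm on $\R^d$ for a fixed $q\in[1,\infty]$, and $\|\cdot\|^*$ is its dual. Distances, diameters and the open balls $\bfB(x,r)$ refer to $\|\cdot\|$. The canonical basis is $e_1,\ldots,e_d$, and $s_+:=\max(s,0)$. As in~\cite{TLJ}, a polytope is a finite union of bounded convex polyhedra. It need not be convex or connected.

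\section{The region of attraction determined by the data}\label{sect:setup}

\subsection{Unknown dynamics, hypothesis class}

We study $\dot x=f(x)$ under the constraint $x(t)\in\bfX$, where $f:\overline\bfX\to\R^d$ is unknown. The solution issued from $x_0\in\bfX$ is written $x_f(t|x_0)$. The RoA $\bfR_f$ is the set of $x_0$ whose solution stays in $\bfX$ and tends to $0$.

\begin{asm}\label{asm:sets}
$\overline\bfX$ is a polytope with interior $\bfX$, and $\bfA\subset\bfX$ is a polytope with $0\in\inte(\bfA)$.
\end{asm}

Given a dataset $\bfD=\{(x_i,f_i)\}_{i=1}^n\subset\bfX\times\R^d$ with $n\geq1$, and given $M>0$, let
\[
\cF_M:=\left\{f:\overline\bfX\to\R^d\;\middle|\; f(x_i)=f_i\ \ \forall i,\quad \|f(x)-f(y)\|\leq M\|x-y\|\ \ \forall x,y\right\}.
\]

\begin{asm}\label{asm:class}
The unknown field belongs to a known set $\cF\subset\cF_M$ that is closed under uniform convergence.
\end{asm}

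The setting of~\cite[Theorem~8]{TLJ} is $\cF=\cF_M$. Smaller classes express further side information. We fix $L\geq\|f_1\|+M\diam(\bfX)$, so that $\|f\|\leq L$ on $\overline\bfX$ for all $f\in\cF$. By the Arzel\`a--Ascoli theorem, $\cF$ is compact. The remaining hypotheses of~\cite{TLJ} are the following.

\begin{asm}\label{asm:prior}
The origin is the only equilibrium of $f$ in $\bfX$, it is locally asymptotically stable, and $\bfA\subset\inte(\bfR_f)$.
\end{asm}

\subsection{Worst-case region and margins}

\begin{pb}
Certify the worst-case RoA of the target $\bfA$,
\[
\bfR^\star:=\left\{x_0\in\bfX\;\middle|\;\forall f\in\cF\ \ \exists t\geq0:\quad x_f([0,t]|x_0)\subset\bfX,\quad x_f(t|x_0)\in\inte(\bfA)\right\}.
\]
\end{pb}

\begin{rem}
One has $\bfR^\star\subset\bfR_f$ for each $f\in\cF$ that satisfies Assumption~\ref{asm:prior}. If all members of $\cF$ satisfy it, then $\bfR^\star=\bigcap_{f\in\cF}\bfR_f$. As in~\cite{TLJ}, we use Assumption~\ref{asm:prior} only to pass from reaching $\bfA$ to converging to $0$, and not to discard models. Exactness is always meant with respect to $\bfR^\star$. The lower bounds of Section~\ref{sect:lower} do not depend on this convention, since the fields that witness them satisfy Assumption~\ref{asm:prior}.
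\end{rem}

For $\epsilon,T>0$, let $\bfR^{\epsilon,T}\subset\bfR^\star$ be the set of $x_0\in\bfX$ such that, for each $f\in\cF$, there is $t\in[0,T]$ with
\begin{equation}\label{eq:margin}
\bfB(x_f(s|x_0),\epsilon)\subset\bfX\quad\forall s\in[0,t],\qquad \bfB(x_f(t|x_0),\epsilon)\subset\bfA.
\end{equation}

\begin{lem}\label{lem:margin}
Under Assumptions~\ref{asm:sets} and~\ref{asm:class}, every compact $\bfK\subset\bfR^\star$ is contained in some $\bfR^{\epsilon,T}$.
\end{lem}
\begin{proof}
Each pair $(x_0,f)\in\bfK\times\cF$ satisfies~\eqref{eq:margin} for some time $t$ and some positive margin. By Gr\"onwall's inequality, all nearby pairs satisfy it with the same $t$ and half that margin. Finitely many such neighbourhoods cover the compact set $\bfK\times\cF$.
\end{proof}

\section{Conditional Lyapunov inference}\label{sect:cuts}

\subsection{Cuts}

The value of $f$ at an unsampled point is unknown, but it is the same each time a trajectory passes by. A proof can exploit this by distinguishing cases on that value.

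\begin{dfn}
A \emph{cut} is a triple $(z,p,c)\in\bfX\times\{\pm e_1,\ldots,\pm e_d\}\times\R$. A field $f$ \emph{satisfies} it if $p^\top f(z)\leq c$. A finite set of cuts is \emph{void} if no $f\in\cF$ satisfies all of them.
\end{dfn}

Since $\|p\|^*=1$, a field $f\in\cF$ that satisfies $(z,p,c)$ obeys
\begin{equation}\label{eq:cut}
p^\top f(x)\leq c+M\|x-z\|\qquad\forall x\in\overline\bfX.
\end{equation}

\subsection{Piecewise affine Lyapunov functions under cuts}

Let $\bfY:=\overline\bfX\setminus\inte(\bfA)=\overline{\bfX\setminus\bfA}$ be tessellated by convex polytopes $\bfY_1,\ldots,\bfY_m$. We consider continuous functions $V:\bfY\to\R$ with $V(x)=g_k^\top x+b_k$ on $\bfY_k$, and we fix $\lambda>0$.

\begin{dfn}
$V$ is \emph{admissible} for a finite set of cuts $\sigma=\{(z^j,p^j,c^j)\}_j$ if there are $\gamma_{i,k}\in\R^d$ and $\mu_{j,k}\geq0$ such that, for all $k$,
\begin{subequations}\label{eq:adm}
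\begin{align}
&\sum_{i}\gamma_{i,k}+\sum_j\mu_{j,k}\,p^j=g_k,\label{eq:split}\\
&\Phi_k(y)\leq\lambda V(y)\quad\text{at each vertex $y$ of }\bfY_k,\label{eq:vertex}\\
&V\geq0\quad\text{on }\bfY_k\cap\partial\bfX,\label{eq:boundary}
\end{align}
\end{subequations}
where
\[
\Phi_k(x):=\sum_{i}\left(f_i^\top\gamma_{i,k}+M\|\gamma_{i,k}\|^*\|x-x_i\|\right)+\sum_j\mu_{j,k}\left(c^j+M\|x-z^j\|\right).
\]
\end{dfn}

The splitting of $g_k$ among the samples is the device of~\cite{TLJ}. Each cut adds one scalar variable per cell. Condition~\eqref{eq:boundary} amounts to finitely many linear inequalities, because $\bfY_k\cap\partial\bfX$ is a polytope. On a given tessellation, \eqref{eq:adm} is thus a convex problem: an SOCP if $q=2$, and an LP if $q\in\{1,\infty\}$.

\begin{prop}\label{prop:sound}
Let Assumptions~\ref{asm:sets} and~\ref{asm:class} hold, let $V$ be admissible for $\sigma$, and let $f\in\cF$ satisfy the cuts in $\sigma$. Then every solution $x:[0,t]\to\bfY$ of $\dot x=f(x)$ obeys
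\begin{equation}\label{eq:decay}
V(x(t))\leq e^{\lambda t}V(x(0)).
\end{equation}
If $V(x_0)<0$, the solution issued from $x_0$ enters $\inte(\bfA)$ before leaving $\bfX$.
\end{prop}
\begin{proof}
The function $\Phi_k-\lambda V$ is convex on $\bfY_k$, so~\eqref{eq:vertex} holds on the whole cell. By~\eqref{eq:split}, H\"older's inequality and~\eqref{eq:cut},
\begin{equation}\label{eq:cell}
g_k^\top f(x)\leq\Phi_k(x)\leq\lambda V(x)\qquad\forall x\in\bfY_k.
\end{equation}
For $s'$ close to $s$, the point $x(s')$ lies in a cell that contains $x(s)$. Hence the upper right Dini derivative of the continuous function $s\mapsto e^{-\lambda s}V(x(s))$ is nonpositive, which gives~\eqref{eq:decay}. If $V(x_0)<0$, then by~\eqref{eq:decay} and~\eqref{eq:boundary} the solution cannot reach $\partial\bfX$ while it remains in $\bfY$. It cannot remain in $\bfY$ forever, since $V$ is bounded below.
\end{proof}

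\section{Learning exact certificates}\label{sect:exact}

\subsection{A necessary and sufficient condition}

\begin{dfn}
A \emph{question tree} is a finite binary tree in which the two edges below each internal node carry opposite cuts $(z,p,c)$ and $(z,-p,-c)$. A leaf is identified with the set $\sigma$ of cuts on its branch. A \emph{certificate} is a question tree together with a function $V_\sigma$, admissible for $\sigma$ on some tessellation, for each leaf $\sigma$ that is not void. It \emph{certifies} the subsets of
\[
\inte(\bfA)\ \cup\bigcap_{\sigma\text{ not void}}\{x\in\bfY\mid V_\sigma(x)<0\}.
\]
\end{dfn}

A node asks whether $p^\top f(z)\leq c$. The question is never put to the system: both answers are examined.

\begin{thm}\label{thm:exact}
Let Assumptions~\ref{asm:sets} and~\ref{asm:class} hold, with any $d\geq1$, $q\in[1,\infty]$ and $\lambda>0$. For a compact set $\bfK\subset\bfX$, the following are equivalent:
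\begin{enumerate}
\item[(i)] $\bfK\subset\bfR^\star$;
\item[(ii)] some certificate certifies $\bfK$.
\end{enumerate}
In that case $\bfK\subset\bfR_f$ for every $f\in\cF$ that satisfies Assumption~\ref{asm:prior}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Convex cases: Lipschitz and Hilbert bounds}\label{sect:void}

The class $\cF$ enters a certificate only through its void leaves. In the main cases these are recognized by a finite conic program.

\medskip\noindent\textbf{Lipschitz bounds.} Let $\cF=\cF_M$ and $q\in\{2,\infty\}$. An $M$-Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant, by~\cite{Kirszbraun} for $q=2$ and by~\cite{McShane}, applied to each coordinate, for $q=\infty$. Therefore $\sigma$ is void if and only if the system
\begin{equation}\label{eq:void}
(p^j)^\top v^j\leq c^j,\qquad\|v^j-f_i\|\leq M\|z^j-x_i\|,\qquad\|v^j-v^{j'}\|\leq M\|z^j-z^{j'}\|\qquad\forall i,j,j'
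\end{equation}
has no solution $\{v^j\}\subset\R^d$. This is an SOCP or an LP. For other $q$, voidness still has a finite convex witness: \eqref{eq:void} becomes infeasible once unknown values at finitely many further points of $\overline\bfX$ are included. Otherwise, a diagonal argument along a dense sequence of points would produce a field of $\cF_M$ that satisfies $\sigma$.

\medskip\noindent\textbf{Hilbert bounds.} Let $\cH$ be a reproducing kernel Hilbert space on $\overline\bfX$ whose feature map is Lipschitz. Let $\cF$ consist of the interpolants of $\bfD$ with $\|e_l^\top f\|_{\cH}\leq M_l$ for $l=1,\ldots,d$. These fields share a Lipschitz bound $M$, and $\cF$ is closed by weak compactness of the balls of $\cH$. If $G$ is the Gram matrix of the points $x_i,z^j$, the values taken at these points by functions of norm at most $M_l$ are exactly the vectors $G^{1/2}a$ with $\|a\|_2\leq M_l$. Samples and cuts are linear constraints on these values, so voidness is again decided by an SOCP.

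\subsection{Comparison with related works}

The hypothesis of~\cite[Theorem~8]{TLJ} is~\eqref{eq:split} without cuts, together with $\Phi_k(y)<0$ at all vertices. Its conclusion concerns sublevel sets $\{V<a\}\subset\bfX$. For such $V$ and $a$, the function $V-a$ is admissible for $\sigma=\varnothing$ when $\lambda$ is small. That theorem is thus the implication (ii)$\Rightarrow$(i) for a tree with a single node. The discount term lets $V$ be a positive constant where the data say nothing, so the samples need not be informative on all of $\bfX\setminus\bfA$, as they must be in~\cite[Section~5.1]{TLJ}.

The criteria of~\cite{TLJ,KTOseq,KTGO,KTOsos} are statements about the solutions of
\begin{equation}\label{eq:inclusion}
\dot x\in\bfF(x):=\{v\mid\|v-f_i\|\leq M\|x-x_i\|\ \ \forall i\},
\end{equation}
or of its componentwise version. It is observed in~\cite[Remark~4]{KTOsos} that this allows non-Lipschitz behaviour, although nothing is lost in the scalar example treated there. There is a loss as soon as $d\geq2$. In the instances of Theorem~\ref{thm:lower}, a solution of~\eqref{eq:inclusion} goes from a point of $\bfR^\star$ to $\partial\bfX$ without meeting $\bfA$. No refinement of the tessellation and no increase in polynomial degree can then certify that point through~\eqref{eq:inclusion}.

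\section{Algorithm Development}\label{sect:algo}

\subsection{Choosing the questions}

The tree follows an Euler polygon and spends $d$ questions per step to keep track of the velocity. We say that a set of cuts $\sigma$ \emph{encloses} $(z,v,w)\in\bfX\times\R^d\times\R_+$ if, for each $p\in\{\pm e_l\}_l$, there is a cut $(z',p,c)\in\sigma\cup\{(x_1,p,p^\top f_1)\}$ with
\begin{equation}\label{eq:enclose}
c+M\|z-z'\|\leq p^\top v+w.
\end{equation}
By~\eqref{eq:cut}, any $f\in\cF$ that satisfies $\sigma$ then has $\|f(z)-v\|_\infty\leq w$. Two operations preserve enclosures.
\begin{itemize}
\item \emph{Moving.} By the triangle inequality, $\sigma$ also encloses $(\tilde z,v,\tilde w)$ whenever $\tilde w\geq w+M\|\tilde z-z\|$.
\item \emph{Halving.} For $l=1,\ldots,d$, ask whether $e_l^\top f(z)\leq e_l^\top v$. Decrease the $l$-th coordinate of $v$ by $w/2$ on the positive branch and increase it by $w/2$ on the other, and call the result $\tilde v$. The enlarged set of cuts encloses $(z,\tilde v,w/2)$: in each coordinate, the new cut gives~\eqref{eq:enclose} for one sign of $p$, and the old cut gives it for the other.
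\end{itemize}

Fix $T>0$, $\eta\in(0,L]$ and $z_0\in\bfX$. Put $\tau:=\eta/(2LM)$ and $j_0:=\lceil\log_2(L/\eta)\rceil$. The tree $\cT(z_0)$ is built as follows. The empty set encloses $(z_0,f_1,2^{j_0}\eta)$, so after $j_0$ halvings each branch encloses some $(z_0,v_0,\eta)$. Suppose that a branch encloses $(z_j,v_j,\eta)$, and put
\[
z_{j+1}:=z_j+\tau v_j.
\]
The branch stops if $(j+1)\tau>T$, or $\|v_j\|>2L$, or $z_{j+1}\notin\bfX$. Otherwise it encloses $(z_{j+1},v_j,2\eta)$ by moving, and one halving yields $(z_{j+1},v_{j+1},\eta)$. The depth of $\cT(z_0)$ is at most
\begin{equation}\label{eq:depth}
d\left(\lceil\log_2(L/\eta)\rceil+2LMT/\eta\right).
\end{equation}

\subsection{Algorithm and convergence rate}

The \emph{mesh} of a triangulation of $\bfY$ is $h:=\max_k\diam(\bfY_k)^2/\mathrm{inr}(\bfY_k)$, where $\mathrm{inr}$ is the inradius. It bounds the diameters of the cells. Edgewise subdivision of a fixed triangulation produces only finitely many shapes of simplices~\cite{EG}, and so achieves mesh $h$ with $O(h^{-d})$ cells, with a constant that depends on that triangulation.

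\begin{algorithm}
\caption{}\label{alg:main}
\textbf{Input}: accuracy $\eta$, horizon $T$, rate $\lambda$, a triangulation of $\bfY$ of mesh $h\leq\eta^2$\\
\textbf{Output}: inner estimate $\widehat\bfR_\eta$
\begin{algorithmic}
\STATE Cover $\bfX$ by $O(\eta^{-d})$ balls $\bfB(z_0,\eta)$ with $z_0\in\bfX$, and set $\widehat\bfR_\eta\gets\varnothing$
\FOR{each centre $z_0$}
\FOR{each leaf $\sigma$ of $\cT(z_0)$ that is not void}
\STATE Solve~\eqref{eq:adm} with the constraint $V\leq-1$ at the vertices of all cells that meet $\bfB(z_0,\eta)$
\ENDFOR
\IF{all these problems are feasible}
\STATE $\widehat\bfR_\eta\gets\widehat\bfR_\eta\cup(\bfB(z_0,\eta)\cap\bfX)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{asm:sets} and~\ref{asm:class} hold. There is a constant $C$, depending only on $d,M,L,T,\lambda$, such that for $0<\eta\leq1/C$ the output of Algorithm~\ref{alg:main} satisfies
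\[
\bfR^{C\eta,T}\subset\widehat\bfR_\eta\subset\bfR^\star.
\]
The trees have depth at most $C/\eta$, and at most $2^{C/\eta}$ leaves are processed in total. Each leaf requires one voidness test and at most one convex problem with $O(m(n+1/\eta))$ variables, where $m$ is the number of cells.
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $q=2$ and either class of Section~\ref{sect:void}, all these problems are SOCPs. The constant $C$ does not depend on the number of samples or on the shapes of $\bfX$ and $\bfA$. The value given by the proof grows exponentially with $T$.

\section{Optimality Results}\label{sect:lower}

In this section $q=2$ and $\cF=\cF_M$. In all instances, $\bfX$ is the cube $(-4,4)^d$ minus one closed box, and $x_0\notin\bfA$.

\subsection{The number of Lyapunov functions}

A set $\bfS\subset\bfX$ is called \emph{invariant for $f$ up to $\bfA$} if every solution $x:[0,t]\to\bfY$ of $\dot x=f(x)$ with $x(0)\in\bfS$ has $x(t)\in\bfS$. This is the property that a Lyapunov or barrier function gives to its sublevel set, however the function is parameterized or verified.

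\begin{thm}\label{thm:lower}
For every $d\geq2$ there are $M,L,c,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there are $\bfX,\bfA,\bfD$ as in Section~\ref{sect:setup} with these bounds $M$ and $L$, a point $x_0\in\bfR^{\epsilon,40}$, and at least $2^{c/\epsilon}$ fields in $\cF_M$, all satisfying Assumption~\ref{asm:prior}, such that no subset of $\bfX$ containing $x_0$ is invariant up to $\bfA$ for two of them. The set $\bfA$ is a box if $d\geq3$, and the union of two boxes if $d=2$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:spiral} and~\ref{app:lower}.
\end{proof}

By Proposition~\ref{prop:sound}, $\{V_\sigma<0\}$ is invariant up to $\bfA$ for all fields that satisfy $\sigma$. Any certificate for $x_0$ thus has at least $2^{c/\epsilon}$ leaves and depth at least $c/\epsilon$. Both match Theorem~\ref{thm:rate} up to the value of the constant.

\subsection{Computational hardness}

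Theorem~\ref{thm:lower} concerns proofs by invariant sets. The next result is less precise about size, but applies to proofs of any kind.

\begin{thm}\label{thm:hard}
For every $d\geq2$ there is $c>0$ such that the following holds. Given rational $\bfX,\bfA,\bfD,M,x_0$, where $\bfA$ is a finite union of boxes and some field of $\cF_M$ satisfies Assumption~\ref{asm:prior}, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(a)] $x_0\in\bfR^\star$, even for the larger class $\cF_{n^cM}$;
\item[(b)] some $f\in\cF_M$ that satisfies Assumption~\ref{asm:prior} drives $x_0$ to $\partial\bfX$ without meeting $\bfA$.
\end{enumerate}
Positive instances of the NP-complete problem are mapped to case (b), so deciding whether $x_0\in\bfR^\star$ is coNP-hard.
\end{thm}
\begin{proof}
See Appendices~\ref{app:spiral} and~\ref{app:lower}.
\end{proof}

Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of certificates that have polynomial size and can be checked in polynomial time covers even the instances in case (a).

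\section{Conclusion}

Case distinctions on the unknown field turn the sufficient condition of~\cite{TLJ} into a characterization of the compact subsets of the worst-case RoA of a polytopic target, without new data. For fixed dimension, horizon and bounds, margin $\epsilon$ costs $2^{O(1/\epsilon)}$ Lyapunov functions. In the Euclidean case with $d\geq2$, some datasets require that many.

These are worst-case results, and no numerical experiment is reported. Since every question tree gives a sound certificate, an implementation may start from a single node and branch only where the program is infeasible. How deep such trees become on typical data is left open, as is the complexity of the problem when $\bfX$ and $\bfA$ are both convex.

\appendix

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:exact}}\label{app:upper}

Every $f\in\cF$ satisfies the cuts of at least one leaf of a question tree, and that leaf is not void. By Proposition~\ref{prop:sound}, every certified set lies in $\bfR^\star$. This proves (ii)$\Rightarrow$(i) in Theorem~\ref{thm:exact} and $\widehat\bfR_\eta\subset\bfR^\star$ in Theorem~\ref{thm:rate}.

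\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The size bounds follow from~\eqref{eq:depth} and $\diam(\bfX)\leq L/M$. Put $\epsilon:=C\eta\leq1$. Below, the constants in $O(\cdot)$ depend on $d,M,L,T,\lambda$ but not on $C$, and $C\geq\max(8,d/L)$ is taken large compared with them.

Let $x^*\in\bfR^{\epsilon,T}$, let $z_0$ be a centre with $\|z_0-x^*\|<\eta$, and let $\sigma$ be a leaf of $\cT(z_0)$ that is not void. We must show that the problem attached to $\sigma$ is feasible. Choose $f\in\cF$ satisfying $\sigma$, let $\xi(t):=x_f(t|x^*)$, and let $t^*\leq T$ be the time given by~\eqref{eq:margin}. Write $D(x):=\dist(x,\xi([0,t^*]))$.

\medskip\noindent\emph{Step 1: the branch follows $\xi$.} Along the branch, $\|f(z_j)-v_j\|\leq d\eta\leq L$, so $\|v_j\|\leq2L$. As long as the branch continues and $(j+1)\tau\leq t^*$, the errors $\varrho_j:=\|z_j-\xi(j\tau)\|$ obey
\[
\varrho_{j+1}\leq\varrho_j+\tau(d\eta+M\varrho_j+ML\tau)\leq(1+M\tau)\varrho_j+(d+1)\tau\eta.
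\]
Hence $\varrho_{j+1}\leq e^{MT}(1+(d+1)T)\eta<\epsilon$, and $z_{j+1}\in\bfX$. So the branch does not stop before the index $\lfloor t^*/\tau\rfloor$, and each point of $\xi([0,t^*])$ is within $O(\eta)$ of some $z_j$ such that $\sigma$ encloses $(z_j,v_j,\eta)$.

\medskip\noindent\emph{Step 2: a Lipschitz LF.} Put $K:=(2d+1)M$ and $\delta:=\frac\epsilon8e^{-(K+\lambda)T}$, and define
\begin{align*}
H(x,g)&:=g^\top f(x)+2dM\,D(x)\|g\|^*,\\
U(x)&:=\delta+\min\Big\{0,\ \min_{0\leq t\leq t^*}\big(e^{-Kt}\|x-\xi(t)\|-2\delta e^{\lambda t}\big)\Big\}.
\end{align*}
The function $U$ is $1$-Lipschitz on $\R^d$, $U(x^*)\leq-\delta$, and $U=\delta$ wherever $D\geq\epsilon/4$. We claim that
\begin{equation}\label{eq:HJ}
H(x,\nabla U(x))\leq\lambda(U(x)-\delta)
\end{equation}
at every point $x\in\bfX$ with $\|x-\xi(t^*)\|\geq\epsilon/4$ where $U$ is differentiable.

If $U(x)=\delta$, then $x$ maximizes $U$ and both sides vanish. Otherwise let $t$ attain the inner minimum. Then $\|x-\xi(t)\|<\epsilon/4$, so $t<t^*$. Let $v$ satisfy $\|v-f(x)\|\leq2dMD(x)$. Then $\|v-\dot\xi(t)\|\leq K\|x-\xi(t)\|$, and as $s\downarrow0$,
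\[
e^{-K(t+s)}\|x+sv-\xi(t+s)\|\leq e^{-Kt}\|x-\xi(t)\|+o(s).
\]
Using the time $t+s$ in the definition of $U(x+sv)$, we obtain $\nabla U(x)^\top v\leq-2\lambda\delta e^{\lambda t}\leq\lambda(U(x)-\delta)$. The maximum over $v$ gives~\eqref{eq:HJ}.

\medskip\noindent\emph{Step 3: smoothing and interpolation.} Let $W$ be the convolution of $U$ with a standard mollifier supported in $\bfB(0,\eta)$. Then $|W-U|\leq\eta$, $\|\nabla W\|^*\leq1$, and $\nabla W$ is $O(1/\eta)$-Lipschitz. Let $V$ be the PWA function equal to $W$ at the vertices of the triangulation. The cells have diameter at most $\eta$. If $y$ is a vertex of a cell that meets $\bfB(z_0,\eta)$, then $\|y-x^*\|\leq3\eta$, so
\begin{equation}\label{eq:negative}
V(y)\leq-\delta+4\eta<0.
\end{equation}

Suppose that a cell contains a point where $D\geq\epsilon/2$. Then $D\geq\epsilon/4+\eta$ on this cell, so $V=\delta$ there and~\eqref{eq:adm} holds with zero multipliers. This covers all cells that meet $\partial\bfX$.

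Let $\bfY_k$ be any other cell and $y$ one of its vertices. Since $D(y)<\epsilon/2$ and $y\notin\inte(\bfA)$, \eqref{eq:margin} shows that $\bfB(y,\eta)$ lies in $\bfX$ and at distance at least $\epsilon-\eta$ from $\xi(t^*)$. So~\eqref{eq:HJ} holds almost everywhere on this ball. The function $H$ is convex in $g$, and it is $K$-Lipschitz in $x$ when $\|g\|^*\leq1$. Jensen's inequality gives
\[
H(y,\nabla W(y))\leq\lambda(W(y)-\delta)+K\eta.
\]
The difference between $V$ and the first order Taylor polynomial of $W$ at $y$ is affine on $\bfY_k$. It is $O(\diam(\bfY_k)^2/\eta)$ at the vertices, hence on the inscribed ball. Therefore $\|g_k-\nabla W(y)\|^*=O(h/\eta)=O(\eta)$. As $H(y,\cdot)$ is $(L+dM)$-Lipschitz,
\begin{equation}\label{eq:Hvertex}
H(y,g_k)\leq\lambda V(y)-\lambda\delta+O(\eta),\qquad\|g_k\|^*=O(1).
\end{equation}

\medskip\noindent\emph{Step 4: the multipliers.} For such a cell, Step~1 gives one index $j$ with $\|y-z_j\|\leq D(y)+O(\eta)$ for all its vertices $y$. Write $g_k=\sum_{l=1}^d\alpha_lp_l$ with $\alpha_l\geq0$ and $p_l=\pm e_l$. Let $(z'_l,p_l,c_l)$ be the cut provided by~\eqref{eq:enclose} for $(z_j,v_j,\eta)$. Then
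\[
c_l+M\|y-z'_l\|\leq p_l^\top v_j+\eta+M\|y-z_j\|\leq p_l^\top f(y)+2\eta+2M\|y-z_j\|.
\]
If this cut belongs to $\sigma$, give it the multiplier $\alpha_l$. Otherwise it is $(x_1,p_l,p_l^\top f_1)$, and we add $\alpha_lp_l$ to $\gamma_{1,k}$. All other multipliers are zero. Then~\eqref{eq:split} holds. By the triangle inequality for $\|\gamma_{1,k}\|^*$ and the bound $\sum_l\alpha_l\leq d\|g_k\|^*$,
\[
\Phi_k(y)\leq g_k^\top f(y)+2d\|g_k\|^*\left(\eta+M\|y-z_j\|\right)\leq H(y,g_k)+O(\eta).
\]
Since $\delta=\frac C8e^{-(K+\lambda)T}\eta$, \eqref{eq:Hvertex} yields~\eqref{eq:vertex} for $C$ large. The constraints~\eqref{eq:adm} are positively homogeneous, so by~\eqref{eq:negative} a multiple of $V$ solves the problem in Algorithm~\ref{alg:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It remains to prove (i)$\Rightarrow$(ii). By Lemma~\ref{lem:margin} and Theorem~\ref{thm:rate}, $\bfK$ is covered by finitely many sets, each of which has a certificate. It suffices to merge two certificates into one for the union.

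Attach a copy of the second tree to each leaf of the first. If a leaf $\sigma_1\cup\sigma_2$ is not void, neither are $\sigma_1$ and $\sigma_2$. Assign to it $V:=\min(V_{\sigma_1},V_{\sigma_2})$. Intersect the two tessellations and split each cell along $V_{\sigma_1}=V_{\sigma_2}$. On each new cell, $V$ equals one of the two functions, and the multipliers of that function remain valid by the second inequality in~\eqref{eq:cell}. So $V$ is admissible for $\sigma_1\cup\sigma_2$, and it is negative wherever $V_{\sigma_1}$ or $V_{\sigma_2}$ is.
\end{proof}

\section{A family of spiral datasets}\label{app:spiral}

Both lower bounds use a trajectory that turns several times through the same unsampled windows. The turns are much closer to each other than the windows are wide, so a Lipschitz field acts in almost the same way on each turn. From now on the norm is Euclidean, and the constants in $O(\cdot)$ and $C_d$ depend only on $d\geq2$.

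\medskip\noindent\textbf{Parameters.} Fix a number of windows $N\geq1$ and a number of turns $J\geq1$. Put $\phi_j:=1+j/N$ for $j=1,\ldots,N$. Let $Q$ be a $C^2$ function from $\R$ to the invertible matrices of size $d-1$ such that, for some $\Gamma\geq1$:
\begin{itemize}
\item $\|Q\|,\|Q^{-1}\|\leq3$, $\|Q'\|\leq\Gamma$ and $\|Q''\|\leq\Gamma^2$;
\item $Q=I$ outside $[0,2\pi J]$ and within $1/2$ of $2\pi\mathbb Z$;
\item $Q$ has a constant value $Q_{p,j}$ within $1/(4N)$ of $2\pi(p-1)+\phi_j$, for each turn $p$ and each $j$.
\end{itemize}
With $C_d$ large, let $M:=\lceil C_d\Gamma\rceil$, let $\Lambda\geq M$, and let $B\geq C_d\Lambda J$ be an integer. We use four lengths,
\[
\omega:=\frac{B^{-4}}N,\qquad\rho:=\frac{B^{-6}}N,\qquad u:=\frac{B^{-8}}N=N\omega^2,\qquad\ell:=\frac{B^{-10}}N.
\]
They are the scales of the windows, of the spacing between turns, of the displacements, and of the sampling.

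\medskip\noindent\textbf{The nominal field.} Write $x=(x^{(1)},x^{(2)},x')=(r\cos\phi,r\sin\phi,x')$ and $\zeta:=(2-r,x')\in\R^{d-1}$. Let $e$ be the first basis vector of $\R^{d-1}$, and put $E_\phi a:=(-a_1\cos\phi,-a_1\sin\phi,a_2,\ldots,a_{d-1})$, so that $\dot\zeta=E_\phi^\top\dot x$. On $[-4,4]^d$ consider the base field
\[
\dot\phi=1,\qquad\dot r=-\nu\min(r,1),\qquad\dot x'=-(1-r)_+\,x',\qquad\text{where }\nu:=4\rho/\pi.
\]
It is $O(1)$-Lipschitz. Its trajectory from $x_0:=2e_1$ starts along the spiral $(\phi,\zeta)=(t,\nu te)$, whose turns are $8\rho$ apart. The points $(\phi,\zeta)=(t,\nu te+w)$ with $0\leq t\leq2\pi J$ and $\|w\|\leq2\rho$ thus form a tube with coordinates $(t,w)$. Let $\beta(s):=\min(1,(2-s)_+)$ and $P:=-Q^{-1}Q'$. The nominal field $\bar f$ is the base field plus the \emph{tube term}
\[
\beta(\|w\|/\rho)\,E_tP(t)w,
\]
extended by zero. This term vanishes on the boundary of the tube, and its Lipschitz constant is $O(\Gamma+\rho\Gamma^2)=O(\Gamma)$.

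\medskip\noindent\textbf{The data.} \emph{Window $j$} is the sector $|\phi-\phi_j|<\omega$. The samples $x_i$ are the points of $\ell\mathbb Z^d$ that have $\|\zeta\|\leq1/2$ and $|x^{(2)}|>u$ and lie in no window. Those within $\ell$ of the boundary of this region may be omitted at will. The $f_i$ are any rational vectors with $\|f_i-\bar f(x_i)\|\leq\ell$. For $\theta\in\{0,1\}^N$ define
\[
f^\theta(x):=\bar f(x)+\sum_i\Big(1-\frac{2\|x-x_i\|}\ell\Big)_+\big(f_i-\bar f(x_i)\big)+\beta(4\|\zeta\|)\sum_j\theta_j\,(\omega-|\phi-\phi_j|)_+\,E_\phi e.
\]
In each sum at most one term is nonzero at any point, so both sums are $O(1)$-Lipschitz. Hence $f^\theta$ is an $M$-Lipschitz interpolant of the data. The field $f^0$, obtained for $\theta=0$, satisfies $\|f^0-\bar f\|\leq\ell$.

\medskip\noindent\textbf{The sets.} For $0\leq p\leq J$ and $I\subset[-B,B]$, put
\begin{align*}
s_p(x)&:=(2-8p\rho-x^{(1)})/u,\\
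\bfG_p(I)&:=\{x\mid s_p(x)\in I,\ |x^{(2)}|\leq u,\ \|x'\|_\infty\leq Bu\},\qquad\bfG_p:=\bfG_p([-B,B]),\\
\bfA_0&:=[-1,\,2-(8J+4)\rho]\times[-u,u]\times[-1,1]^{d-2}.
\end{align*}
Note that $x_0\in\bfG_0$ and $s_0(x_0)=0$. We will take $\bfX=(-4,4)^d\setminus\bfO$ for a box $\bfO\subset\bfG_J$, the \emph{obstacle}. The target $\bfA$ will be the union of $\bfA_0$ and of some boxes in $\bfG_1,\ldots,\bfG_{J-1}$, the \emph{gates}. By Kirszbraun's theorem, we may regard each $f\in\cF_\Lambda$ as a $\Lambda$-Lipschitz field on the whole cube. Its action in window $j$ is summarized by
\[
\vartheta_j(f):=\frac1{\omega^2}\int_{\phi_j-\omega}^{\phi_j+\omega}E_\phi^\top(f-f^0)(2\cos\phi,2\sin\phi,0)\,d\phi.
\]
In particular $\vartheta_j(f^\theta)=\theta_je$.

A \emph{path} starts at a point $y\in\bfG_{p_0}$ and follows fields of $\cF_\Lambda$, ignoring obstacle and target. It may change field when it leaves a window. Let $t$ denote its unwrapped angle, initially close to $2\pi p_0$. Let $f^{p,j}$ be the field it uses in window $j$ during turn $p$, that is, for $2\pi(p-1)<t<2\pi p$. \emph{Crossing $p$} is the part of the path where $|t-2\pi p|\leq1/2$ and $|x^{(2)}|\leq2u$.

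\begin{lem}\label{lem:path}
Every path has $\dot t\geq1/2$ and $\|\zeta\|\leq1/4$ until $t=2\pi(J+1)$. At that moment, the ball of radius $u$ around it lies in $\bfA_0$. It does not meet $\bfA_0$ while $t\leq2\pi J$. Until $t=2\pi(J+1)$, it is at distance at least $u$ from $\bfG_p$ except on crossing $p$. Finally, each point $x$ of crossing $p$, for $p_0\leq p\leq J$, satisfies
\begin{gather}
s_p(x)=s_{p_0}(y)+\frac1N\sum_{p_0<p'\leq p}\ \sum_{j=1}^Ne^\top Q_{p',j}\,\vartheta_j(f^{p',j})+O\big((\Lambda J/B)^2\big),\label{eq:return}\\
|s_p(x)-s_{p_0}(y)|\leq B/2,\qquad\|x'-y'\|\leq Bu/2.\label{eq:range}
\end{gather}
\end{lem}
\begin{proof}
Put $w:=\zeta-\nu te$. At the initial angle $t_0$, $\|w\|=O(Bu)=O(\rho/B)$. We argue as long as $\|w\|\leq\rho$ and $t\leq2\pi(J+1)$, so that $\|\zeta\|=O(J\rho)\leq1/4$.

For the current field $f$, the difference $\Delta:=f-f^0$ is $2\Lambda$-Lipschitz and vanishes at the samples. Along the path, $\|\Delta\|$ is therefore $O(\Lambda\omega)$ in the windows, $O(\Lambda u)$ where $|x^{(2)}|\leq u$, and $O(\Lambda\ell)$ elsewhere. Moreover
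\[
\dot t=1+O(\|\Delta\|+\ell)\geq\tfrac12,\qquad\dot\zeta=\nu e+Pw+E_t^\top\Delta+O(\ell)=O(\Lambda\omega).
\]
Taking $t$ as the variable and using $Q'=-QP$, we get
\begin{equation}\label{eq:gauge}
\frac d{dt}(Qw)=QE_t^\top\Delta+O\big(\ell+\Lambda\omega\|\Delta\|\big).
\end{equation}
We integrate~\eqref{eq:gauge} over one turn. The part outside the windows contributes $O(\Lambda\ell+\Lambda u^2)=O(\Lambda uB^{-2})$. In the windows, replacing $\Delta$ by its value at the same angle and at $\zeta=0$ changes it by $O(\Lambda J\rho)$. Window $j$ thus contributes $\omega^2Q_{p,j}\vartheta_j(f^{p,j})$, up to errors whose sum over $j$ is
\[
O\big(N\omega(\Lambda J\rho+\ell+\Lambda^2\omega^2)\big)=O(\Lambda^2JuB^{-2}).
\]
The integral of the norm of the right side of~\eqref{eq:gauge} over all turns is $O(\Lambda Ju)$. Hence $\|w\|=O(Bu+\Lambda Ju)\leq\rho/2$, and these estimates remain valid up to $t=2\pi(J+1)$.

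On crossing $p$ we have $Q=I$ and $|t-2\pi p|=O(u)$, so
\[
u\,s_p(x)=e^\top w+\nu(t-2\pi p)+(r-x^{(1)})=e^\top w+O(\rho u).
\]
The same holds at $y$ with $p_0$. Summing the contributions of the turns and dividing by $u=N\omega^2$ gives~\eqref{eq:return}. The bound $\|w(t)-w(t_0)\|=O(\Lambda Ju)$ gives~\eqref{eq:range}.

Off the crossings, the path has $|x^{(2)}|>2u$ or $x^{(1)}<-3/2$, so it is at distance at least $u$ from $\bfA_0$ and from every $\bfG_p$. On crossing $p\leq J+1$ we have $|x^{(1)}-(2-8p\rho)|\leq\rho$, and the same bound holds on $\bfG_p$ for $p\leq J$. Since $x^{(2)}=0$ at $t=2\pi(J+1)$, the remaining claims follow.
\end{proof}

\begin{lem}\label{lem:prior}
If no trajectory of $f^\theta$ that starts in a gate meets $\bfO$ on crossing $J$, then $f^\theta$ satisfies Assumption~\ref{asm:prior}.
\end{lem}
\begin{proof}
The field $f^\theta$ equals the base field where $\|\zeta\|\geq3/4$, and it has $\dot\phi\geq1/2$ where $r>0$. So $0$ is its only equilibrium and is locally asymptotically stable. In particular $\bfR_{f^\theta}$ is open.

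The set $\{r\leq2-(8J+3)\rho,\ \|x'\|_\infty\leq1\}$ contains $\bfA_0$ and misses both $\bfO$ and the tube. On this set the window terms point towards the axis, and the interpolation terms have size at most $\ell\leq\nu/2$ and vanish for $r\leq1$. Hence $\dot r\leq-\frac\nu2\min(r,1)$. Where $\|x'\|_\infty\geq3/4$ the field is the base field, so the set is positively invariant. Its trajectories enter $\{r<1/2\}$ and then tend to $0$. Thus $\bfA_0\subset\bfR_{f^\theta}$. By the hypothesis and Lemma~\ref{lem:path}, trajectories from the gates reach $\bfA_0$ within $\bfX$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:hard}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=2$ and $\Lambda=M$.
\begin{itemize}
\item If $d\geq3$, let $Q(t)$ rotate the first two coordinates of $\R^{d-1}$ by a smoothly varying angle, equal to $\pi$ on $[3/4,9/4]$ and to $0$ outside $[1/2,3]$. Then $e^\top Q_{1,j}=-e^\top$ and $Q_{2,j}=I$. Put $\bfA:=\bfA_0$ and $\bfO:=\bfG_2([0.09,0.11])$.
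\item If $d=2$, let $Q=1$. Put $\bfA:=\bfA_0\cup\bfG_1([0.53,0.57])$ and $\bfO:=\bfG_2([1.09,1.11])$.
\end{itemize}
In both cases $\Gamma$, $M$ and $L$ can be chosen to depend only on $d$. Fix $B$, also depending only on $d$, so that the error in~\eqref{eq:return} is at most $0.001$. The sign $\approx$ denotes equality up to $0.001$. Let $N$ be the largest multiple of $10$ for which $u=B^{-8}/N\geq200\epsilon$. For $\epsilon\leq\epsilon_0:=B^{-8}/2000$, we have $N\geq B^{-8}/(400\epsilon)$.

\medskip\noindent\emph{Each field succeeds with margin $\epsilon$.} Let $f\in\cF_M$ and $\alpha:=\frac1N\sum_je^\top\vartheta_j(f)$, and apply Lemma~\ref{lem:path} to the trajectory from $x_0$. It reaches $t=6\pi$ within time $12\pi<40$. If $d\geq3$, then $s_2\approx-\alpha+\alpha=0$ on crossing~2, so it stays at distance at least $\epsilon$ from $\bfO$.

If $d=2$, then $s_1\approx\alpha$ on crossing~1 and $s_2\approx2\alpha$ on crossing~2. If $|\alpha-0.55|\leq0.01$, then at $t=2\pi$ the ball of radius $0.009u$ around the trajectory lies in the gate. Otherwise $|s_2-1.1|>0.019$, and the trajectory stays at distance at least $0.009u$ from $\bfO$. In all cases~\eqref{eq:margin} holds, so $x_0\in\bfR^{\epsilon,40}$.

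\medskip\noindent\emph{The family of fields.} By Hoeffding's inequality, a Hamming ball of radius $N/8$ contains a fraction at most $\exp(-N/16)$ of $\{0,1\}^{N/2}$. A greedy choice gives at least $\exp(N/16)\geq2^{c/\epsilon}$ words $b$ at mutual distances greater than $N/8$. We take the fields $f^\theta$ with $\theta=(b,\mathbf 1-b)$. They have $\alpha=1/2$. If $d=2$, their trajectories from the gate have $s_2\leq0.57+0.5+0.001<1.09$ on crossing~2. If $d\geq3$ there is no gate. By Lemma~\ref{lem:prior}, all these fields satisfy Assumption~\ref{asm:prior}.

\medskip\noindent\emph{No two share an invariant set.} For distinct $\theta,\theta'$ in the family, more than $N/8$ indices $j$ have $\theta_j=0$ and $\theta'_j=1$. Select $N/10$ of them. Consider the path from $x_0$ that uses $f^{\theta'}$ for the selected windows during turn~2, and $f^\theta$ for all other passages. If $d\geq3$, \eqref{eq:return} gives $s_2\approx-0.5+0.6=0.1$. If $d=2$, it gives $s_1\approx0.5$, so the gate is missed, and $s_2\approx1.1$. By~\eqref{eq:range}, the path is in $\bfO$ at $t=4\pi$. It therefore reaches $\partial\bfX$ along finitely many solution arcs of $f^\theta$ and $f^{\theta'}$ that lie in $\bfY$. A set that contains $x_0$ and is invariant up to $\bfA$ for both fields would contain a point of $\partial\bfX$, which is impossible for a subset of $\bfX$.
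\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Exact Cover by 3-Sets}, which is NP-complete~\cite{GJ}: given $N\geq1$ triples from a set of $3\kappa$ elements, decide whether some of them partition that set.

\medskip\noindent\emph{The instance.} Let $J:=N+3\kappa+1$. To each turn $p<J$ we attach a vector $a_p\in\{0,1\}^N$ and a set $S_p$. For $p\leq N$, $a_p$ is the $p$-th basis vector and $S_p:=\{0,1\}$. Each of the other $3\kappa$ turns corresponds to one element: $a_p$ indicates the triples that contain it, and $S_p:=\{1\}$. Exact covers are then the vectors $\theta$ with $a_p^\top\theta\in S_p$ for all $p<J$. Put $a_0:=a_J:=0$ and
\[
Q_{p,j}:=(2+a_{p,j}-a_{p-1,j})\,I.
\]
These values are joined by a scalar, piecewise polynomial $C^2$ function with values in $[1,3]$ and $\Gamma=O(N)$. Let $\Lambda:=JM$ and $\varsigma:=1/(20N^2)$. Take for $B$ a constant multiple of $J^4$, large enough for the error in~\eqref{eq:return} to be at most $\varsigma$. For $1\leq p<J$ put
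\[
Z_p:=\Big\{\frac{2p\kappa+s}N\;\Big|\;s\in S_p\Big\}\cup\Big\{\frac{2J\kappa}N\Big\},\qquad I_p:=\{s\in[-B,B]\mid\dist(s,Z_p)\geq4\varsigma\},
\]
and define
\[
\bfA:=\bfA_0\cup\bigcup_{p=1}^{J-1}\bfG_p(I_p),\qquad\bfO:=\bfG_J\Big(\frac{2J\kappa}N+[-2\varsigma,2\varsigma]\Big).
\]
All boxes are rational, and $1/\ell$ is polynomial in $J$. Selecting the samples and their values requires only evaluating elementary functions to inverse polynomial accuracy, so the instance is computed in polynomial time. Also $n=O(\ell^{-d})$, so $n^c\leq J$ for some $c>0$ that depends only on $d$.

For $f\in\cF_\Lambda$, put $\chi_j:=e^\top\vartheta_j(f)$ and $\Sigma:=\sum_j\chi_j$. The sum in~\eqref{eq:return} telescopes, and on crossing $p$ the trajectory from $x_0$ satisfies
\begin{equation}\label{eq:test}
\big|Ns_p-2p\Sigma-a_p^\top\chi\big|\leq N\varsigma.
\end{equation}

\medskip\noindent\emph{Assumption~\ref{asm:prior}.} Let $\theta$ be zero or an exact cover. For $f^\theta$, the increment in~\eqref{eq:return} from crossing $p$ to crossing $J$ equals $2J\kappa/N-z$ for some $z\in Z_p$. Indeed, $z=2J\kappa/N$ in the first case and $z=(2p\kappa+a_p^\top\theta)/N$ in the second. A point of $\bfG_p(I_p)$ has $|s_p-z|\geq4\varsigma$. Its trajectory therefore has $|s_J-2J\kappa/N|\geq3\varsigma$ on crossing $J$ and misses $\bfO$. By Lemma~\ref{lem:prior}, $f^\theta$ satisfies Assumption~\ref{asm:prior}. In particular $f^0$ always does.

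\medskip\noindent\emph{An exact cover gives case (b).} Let $\theta$ be an exact cover, so that $\Sigma=\kappa$ for $f^\theta$. By~\eqref{eq:test}, the trajectory from $x_0$ has $\dist(s_p,Z_p)\leq\varsigma$ on each crossing $1\leq p<J$, so it misses the gates. By~\eqref{eq:test} and~\eqref{eq:range}, it is in $\bfO$ at $t=2\pi J$.

\medskip\noindent\emph{Otherwise case (a) holds.} Suppose that some $f\in\cF_\Lambda$ does not drive $x_0$ into $\inte(\bfA)$ within $\bfX$. We construct an exact cover. By Lemma~\ref{lem:path}, the trajectory touches $\bfO$ on crossing $J$, before entering $\inte(\bfA)$. By~\eqref{eq:test} with $p=J$,
\[
2J|\Sigma-\kappa|\leq3N\varsigma.
\]
At $t=2\pi p$ with $1\leq p<J$, the trajectory is in $\inte(\bfG_p)$ by~\eqref{eq:range}, and it is not in the interior of a gate. Hence $\dist(s_p,Z_p)\leq4\varsigma$, and~\eqref{eq:test} gives
\begin{equation}\label{eq:round}
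\dist\big(a_p^\top\chi,\ S_p\cup\{2(J-p)\kappa\}\big)\leq8N\varsigma=\frac2{5N}.
\end{equation}
By~\eqref{eq:round} for $p\leq N$, each $\chi_j$ is within $2/(5N)$ of a nonnegative integer $\theta_j$. Then $|\sum_j\theta_j-\kappa|\leq2/5+3N\varsigma<1$, so $\sum_j\theta_j=\kappa$. For each $p<J$, the integer $a_p^\top\theta$ is within $4/5$ of the set in~\eqref{eq:round}, so it belongs to that set. Since $a_p^\top\theta\leq\kappa<2(J-p)\kappa$, it belongs to $S_p$. Thus $\theta$ is an exact cover.

If there is no exact cover, we conclude that $x_0\in\bfR^\star$ for the class $\cF_{JM}$, which contains $\cF_{n^cM}$.
\end{proof}

\end{document}
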